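# Preconditioned splitting with double inertial steps: the preconditioners that guarantee weak convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the preconditioners for which the forward-backward algorithm with double inertial steps converges weakly in a real Hilbert space. The preconditioner $M$ is nonzero, bounded, self-adjoint and positive semidefinite. The inclusions considered have a solution and a uniquely solvable backward step, and the parameters are those of Sunthrayuth et al. or those of the plain method. We prove that the algorithm converges weakly for all such inclusions if and only if $M$ is a Fredholm operator. Otherwise, for each $w$ outside the range of $M^{1/2}$, the numbers $\langle x_n,w\rangle$ can follow any prescribed sequence, even in smooth strictly convex minimization. For linear inclusions, the exact condition is that $M$ have closed range. For a single inclusion, we give a necessary and sufficient condition for weak convergence under summable errors. It replaces the Lipschitz hypothesis in the theory of degenerate preconditioned proximal point algorithms.

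**Keywords:** Monotone inclusion, preconditioner, double inertial steps, weak convergence, Fredholm operator.

**2020 MSC:** 47H05, 47H09, 47J25, 47A53.

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to2^H$ a maximal monotone operator and $B:H\to H$ a cocoercive operator. The *monotone inclusion problem* asks for a point $p$ with

$$0\in(A+B)p. \tag{1.1}$$

Its solution set is denoted by $\Omega$. A *preconditioner* is a nonzero bounded self-adjoint operator $M$ with $\langle Mx,x\rangle\geqslant0$ for all $x$. For $\lambda\in(0,1]$, the preconditioned forward-backward operator is

$$T:=(M+\lambda A)^{-1}(M-\lambda B).$$

Inertial methods based on $T$ were studied by Lorenz and Pock [11] and by Dixit et al. [8]. Recently, Sunthrayuth, Muangchoo, Nithiarayaphaks and Siramaneerat [15] considered the scheme

$$\begin{cases} z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nu_n,\quad n\geqslant1,\end{cases} \tag{1.2}$$

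with $u_n=Tz_n$. Their conditions on the parameters are (P1) below. We also treat the plain method (P2).

(P1) The sequences $\{\alpha_n\},\{\delta_n\},\{\theta_n\}$ are nondecreasing. For some $\epsilon>2$, $\alpha>0$ and $\delta<1-\sqrt{2/\epsilon}$, they satisfy $\alpha\leqslant\alpha_n\leqslant\frac1{1+\epsilon}$, $0\leqslant\delta_n\leqslant\delta$ and $\delta_n\leqslant\theta_n\leqslant1$.

(P2) $\alpha_n=1$ and $\theta_n=\delta_n=0$.

Theorem 5.8 of [15] asserts weak convergence to a solution whenever $M$ is *positive definite*, which there means $\langle Mx,x\rangle>0$ for $x\neq0$. It is deduced from a fixed point theorem by passing to the norm $\langle Mx,x\rangle^{1/2}$. This is valid when $M$ is boundedly invertible, and in particular in finite dimensions. For every other positive definite $M$, the new norm is incomplete. This leads to the following question.

*For which preconditioners does the algorithm converge weakly on every solvable problem for which it is well defined?*

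Noninvertible preconditioners occur naturally in the Douglas-Rachford method, in the alternating direction method of multipliers and in primal-dual methods with critical step sizes (see [4, 5, 6], and [16] for the Douglas-Rachford shadow sequence). The closest earlier result that we know is due to Bredies, Chenchene, Lorenz and Naldi [4]. For $B=0$ and without inertia, they proved weak convergence under the additional hypothesis that $(M+\lambda A)^{-1}$ is Lipschitz continuous.

We call a problem *admissible* if it has a solution, $B$ is $M$-cocoercive, and $T$ is single-valued and defined on all of $H$. Under (P1) or (P2), we prove the following.

1. For an admissible problem, all runs with summable errors converge weakly to solutions if and only if $0\in\operatorname{int}\operatorname{ran}(M+\lambda A)$ (Theorem 4.6).
2. The algorithm converges weakly for every admissible problem if and only if $M$ is *Fredholm*, that is, has closed range and finite-dimensional kernel. If $M$ is not Fredholm and $w\notin\operatorname{ran}M^{1/2}$, then $\{\langle x_n,w\rangle\}_{n\geqslant2}$ can be any real sequence (Theorem 4.8).
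3. Weak convergence holds for every admissible linear problem if and only if $\operatorname{ran}M$ is closed. The same condition characterizes weak convergence to a solution in the $M$-inner product for all admissible problems (Theorem 4.9).

In particular, [15, Theorem 5.8] holds exactly for the boundedly invertible $M$, whichever of the two inner products defines weak convergence. The main theorem of [15] is not affected.

Section 2 contains the preliminary lemmas and Section 3 gives a motivating example. The main results are proved in Section 4 and applied in Section 5. Section 6 is a short numerical illustration.

## 2. Preliminaries

For a preconditioner $M$, put

$$C:=M^{1/2},\qquad \langle x,y\rangle_M:=\langle Mx,y\rangle,\qquad \|x\|_M:=\|Cx\|.$$

Let $P$ be the orthogonal projection onto $(\ker M)^\perp=\overline{\operatorname{ran}C}$. The range of $C$ is closed if and only if that of $M$ is. By the Riesz theorem, the functional $\langle\cdot,w\rangle$ is bounded with respect to $\|\cdot\|_M$ if and only if $w\in\operatorname{ran}C$.

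We say that $x_n\to p$ *$M$-weakly* if $\langle x_n-p,y\rangle_M\to0$ for every $y\in H$. When $\{Cx_n\}$ is bounded, this is equivalent to $Cx_n\rightharpoonup Cp$.

**Lemma 2.1** ([3]). *Let $R:H\to2^H$ be maximal monotone.*

(i) *If $v_n\in Ru_n$, $u_n\rightharpoonup u$ and $v_n\to v$, then $v\in Ru$.*

(ii) *For $t>0$, the operator $(R+tI)^{-1}$ is single-valued and Lipschitz on $H$.*

(iii) *If $S:H\to H$ is monotone and continuous, then $S$ and $R+S$ are maximal monotone.*

(iv) (Rockafellar-Veselý) *$R^{-1}$ is bounded on some neighbourhood of $v$ if and only if $v$ is not a boundary point of $\operatorname{ran}R$.*

In the next three lemmas, the sequences lie in an arbitrary real Hilbert space and satisfy (1.2) with (P1) or (P2).

**Lemma 2.2** ([15, Theorem 4.5] for (P1), [12] for (P2)). *Let $S$ be a self-mapping of the space that has a fixed point and satisfies*

$$\|Sx-Sy\|^2+\tfrac12\|(x-Sx)-(y-Sy)\|^2\leqslant\|x-y\|^2\quad\text{for all }x,y. \tag{2.1}$$

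*If $u_n=Sz_n$, then $\{x_n\}$ converges weakly to a fixed point of $S$.*

**Lemma 2.3.** *The sequence $\{x_n\}$ is bounded if and only if $\{u_n\}$ is. If $u_n\rightharpoonup p$, then $x_n\rightharpoonup p$. If $\sum\|u_n-p\|<\infty$, then $\sum\|x_n-p\|<\infty$.*

*Proof.* We have

$$x_{n+1}-p=(1-\alpha_n)\big[(1+\delta_n)(x_n-p)-\delta_n(x_{n-1}-p)\big]+\alpha_n(u_n-p).$$

The companion matrices of this recursion converge. Their limit has characteristic polynomial $t^2-\kappa(1+\bar\delta)t+\kappa\bar\delta$ with $\kappa,\bar\delta\in[0,1)$. This polynomial is positive at $\pm1$ and its constant term lies in $[0,1)$, so its roots lie in the open unit disc. Hence, for some $L>0$ and $\varrho\in(0,1)$,

$$\|x_{n+1}-p\|\leqslant L\varrho^n\big(\|x_0-p\|+\|x_1-p\|\big)+L\sum_{k=1}^n\varrho^{n-k}\|u_k-p\|.$$

Thus boundedness and summability pass from $\{u_n\}$ to $\{x_n\}$. Applying the estimate to the scalar sequences $\langle x_n,w\rangle$ gives the statement on weak convergence. Finally, $u_n=y_n+(x_{n+1}-y_n)/\alpha_n$ is bounded when $\{x_n\}$ is. □

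The next lemma is a perturbed form of the estimates in [15, Lemma 4.4 and Theorem 4.5].

**Lemma 2.4.** *Suppose that $\varepsilon_n\geqslant0$, $\sum\varepsilon_n<\infty$, and that for some point $p$,*

$$\|u_n-p\|^2+\tfrac12\|z_n-u_n\|^2\leqslant\|z_n-p\|^2+\varepsilon_n\big(1+\|z_n-p\|^2\big).$$

*Then $\lim\|x_n-p\|$ exists, $z_n-x_n\to0$ and $u_n-x_n\to0$.*

*Proof.* Put $\varphi_n:=\|x_n-p\|^2$, $d_n:=\|x_n-x_{n-1}\|^2$ and $\eta_n:=\varepsilon_n(1+\|z_n-p\|^2)$. Under (P1), we combine the hypothesis with

$$\begin{aligned}
&\varphi_{n+1}=(1-\alpha_n)\|y_n-p\|^2+\alpha_n\|u_n-p\|^2-\tfrac{1-\alpha_n}{\alpha_n}\|x_{n+1}-y_n\|^2,\\
&\|x_n+t(x_n-x_{n-1})-p\|^2=(1+t)\varphi_n-t\varphi_{n-1}+t(1+t)d_n,\\
&\|x_{n+1}-y_n\|^2\geqslant(1-\delta_n)(d_{n+1}-\delta_nd_n).
\end{aligned}$$

This gives

$$\varphi_{n+1}\leqslant\varphi_n+a_n(\varphi_n-\varphi_{n-1})+b_nd_n-c_nd_{n+1}+\eta_n, \tag{2.2}$$

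where

$$a_n:=(1-\alpha_n)\delta_n+\alpha_n\theta_n,\qquad c_n:=\frac{(1-\alpha_n)(1-\delta_n)}{\alpha_n},$$

$$b_n:=(1-\alpha_n)\delta_n(1+\delta_n)+\alpha_n\theta_n(1+\theta_n)+\delta_nc_n.$$

By (P1), $\{a_n\}$ is nondecreasing and $a_n\leqslant\tau:=1-\frac23(1-\delta)<1$. Also, $\{b_n\}$ is bounded, $\{c_n\}$ is nonincreasing, and

$$c_n-b_{n+1}\geqslant(1-\delta_{n+1})c_{n+1}-2\geqslant\sigma:=\epsilon(1-\delta)^2-2>0.$$

Under (P2), the hypothesis is (2.2) with $a_n=b_n=\tau=0$ and $c_n=\sigma=\frac12$.

In both cases, $\Theta_n:=\varphi_n-a_n\varphi_{n-1}+b_nd_n$ satisfies $\Theta_{n+1}+\sigma d_{n+1}\leqslant\Theta_n+\eta_n$. Therefore

$$\varphi_{n+1}+\sigma\sum_{k=m}^nd_{k+1}\leqslant\tau\varphi_n+\Theta_m+\sum_{k=m}^n\eta_k,\qquad n\geqslant m. \tag{2.3}$$

We have $\eta_k\leqslant\varepsilon_k(1+9\max\{\varphi_k,\varphi_{k-1}\})$. Choose $m$ with $9\sum_{k\geqslant m}\varepsilon_k\leqslant\frac{1-\tau}2$. Then (2.3) gives

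$$\varphi_{n+1}\leqslant\tfrac{1+\tau}2\max_{k\leqslant n}\varphi_k+\text{const},$$

so $\{\varphi_n\}$ is bounded. Hence $\sum\eta_n<\infty$, and (2.3) gives $\sum d_n<\infty$.

A nonnegative sequence satisfying $\varphi_{n+1}\leqslant\varphi_n+a_n(\varphi_n-\varphi_{n-1})+\beta_n$, with $0\leqslant a_n\leqslant\tau<1$ and summable $\beta_n\geqslant0$, converges [1]. So $\lim\varphi_n$ exists by (2.2). The other assertions follow from $d_n\to0$ and (1.2). □

## 3. Motivation from the Hilbert matrix

Identify $x=(\xi_0,\xi_1,\dots)\in H=\ell_2$ with the function $x(t)=\sum\xi_kt^k$, and define $M$ by

$$\langle Mx,y\rangle=x(0)y(0)+\int_0^1x(t)y(t)\,dt.$$

Thus $M$ is the Hilbert matrix $\big(\frac1{j+k+1}\big)$ with its first entry changed to $2$. It is positive definite, and it is bounded by Hilbert's inequality.

Let $S$ be the shift, $(Sx)(t)=tx(t)$, and take $A=0$ and $B=MS$. Then $M^{-1}B=S$ and

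$$\langle Bx,M^{-1}Bx\rangle=\int_0^1t^2x(t)^2\,dt\leqslant\int_0^1tx(t)^2\,dt=\langle Bx,x\rangle.$$

So $B$ is $M$-cocoercive, $\Omega=\{0\}$, and every hypothesis of [15, Theorem 5.8] on the operators holds.

However, $T=I-\lambda S$ does not change the coordinate $x(0)$. Starting from $x_0=x_1=(1,0,0,\dots)$, we get $x_n(0)=1$ for all $n$, whatever the parameters are. The iterates therefore do not converge weakly to the solution.

Here $S$ is symmetric for $\langle\cdot,\cdot\rangle_M$, although it is a shift in $H$. That symmetrizable operators can behave differently in the two norms is classical (see Lax [10] and Dieudonné [7]). The next section determines when this difference prevents convergence.

## 4. Main results

We work under the following assumptions.

(A1) $M$ is a preconditioner and $\lambda\in(0,1]$.

(A2) $A$ is maximal monotone, $\Omega\neq\emptyset$, and $B$ is *$M$-cocoercive*: $B=C\hat B$ for a mapping $\hat B:H\to H$ with
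$$\|\hat Bx-\hat By\|^2\leqslant\langle Bx-By,x-y\rangle\quad\text{for all }x,y.$$

(A3) For every $x\in H$, exactly one $u=Tx$ satisfies $Mx-\lambda Bx\in(M+\lambda A)u$.

(A4) The parameters satisfy (P1) or (P2).

A problem is admissible when (A2) and (A3) hold. In the setting of [15], one takes $\hat B=CM^{-1}B$, and then $T=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B)$.

By (A2), $\|\hat Bx-\hat By\|\leqslant\|x-y\|_M$. It follows that $B$ is monotone and Lipschitz, and that

$$Cx=Cy\ \Longrightarrow\ Tx=Ty. \tag{4.1}$$

The fixed point set of $T$ is $\Omega$.

**Algorithm 4.1.** Given $x_0,x_1\in H$, generate $\{x_n\}$ by (1.2), where $u_n$ and an error $e_n\in H$ satisfy

$$Mz_n-\lambda Bz_n+e_n\in(M+\lambda A)u_n. \tag{4.2}$$

Any resulting sequence is called a *run*. It is *exact* if all $e_n=0$, and it has *summable errors* if $\sum\|e_n\|<\infty$. For $M=I$ and $B=0$, this error criterion goes back to Rockafellar [14].

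**Lemma 4.2.** *Assume* (A1)-(A3). *If $Mz-\lambda Bz+e\in(M+\lambda A)u$ and $u'=Tz'$, then*

$$\|u-u'\|_M^2+\tfrac12\|(z-u)-(z'-u')\|_M^2\leqslant\|z-z'\|_M^2+2\langle e,u-u'\rangle.$$

*If $B=0$, the factor $\frac12$ can be replaced by $1$.*

*Proof.* Put $r:=(z-u)-(z'-u')$ and $b:=\hat Bz-\hat Bz'$. The monotonicity of $A$ gives

$$0\leqslant\langle u-u',r\rangle_M-\lambda\langle C(u-u'),b\rangle+\langle e,u-u'\rangle.$$

Since $u-u'=z-z'-r$, (A2) gives

$$-\langle C(u-u'),b\rangle\leqslant-\|b\|^2+\|r\|_M\|b\|\leqslant\tfrac14\|r\|_M^2.$$

Now use $\lambda\leqslant1$ and $2\langle u-u',r\rangle_M=\|z-z'\|_M^2-\|u-u'\|_M^2-\|r\|_M^2$. If $B=0$, then $b=0$. □

**Lemma 4.3.** *Assume* (A1)-(A3). *Let $z_n,u_n,e_n$ satisfy* (4.2), *with $e_n\to0$ and $\|z_n-u_n\|_M\to0$. Suppose that $\lim\|u_n-p\|_M$ exists for each $p\in\Omega$. If $\{u_n\}$ is bounded, then it converges weakly to a point of $\Omega$.*

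*Proof.* The vector $M(z_n-u_n)+\lambda(Bu_n-Bz_n)+e_n$ belongs to $\lambda(A+B)u_n$ and tends to zero. By Lemma 2.1, every weak cluster point of $\{u_n\}$ lies in $\Omega$.

Let $p,p'$ be two such points. Then $\|u_n-p\|_M^2-\|u_n-p'\|_M^2$ converges, and hence so does $\langle u_n,p-p'\rangle_M$. Passing to the two subsequences gives $\|p-p'\|_M=0$. By (4.1), $p=Tp=Tp'=p'$. □

By Lemma 4.2, the rule $\hat T(Cx):=CTx$ extends by continuity to a self-mapping $\hat T$ of $\overline{\operatorname{ran}C}$. It satisfies (2.1) and fixes every point of $C\Omega$.

**Proposition 4.4.** *Assume* (A1)-(A4), *and let $\{x_n\}$ be an exact run.*

(i) *$\{Cx_n\}$ converges weakly to a fixed point of $\hat T$. In particular, $\langle x_n,w\rangle$ converges for every $w\in\operatorname{ran}C$.*

(ii) *If $\{x_n\}$ is bounded, then it converges weakly to a point of $\Omega$.*

*Proof.* Part (i) is Lemma 2.2 for $\hat T$. For (ii), Lemma 4.2 allows us to apply Lemma 2.4 to $\{Cx_n\}$ and each $Cp$, $p\in\Omega$, with $\varepsilon_n=0$. The sequence $\{u_n\}$ is bounded by Lemma 2.3, so Lemma 4.3 shows that it converges weakly to a solution. By Lemma 2.3, so does $\{x_n\}$. □

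It remains to decide when the iterates are bounded. Let $\mathcal K$ be the convex cone generated by $\operatorname{ran}A\cup\operatorname{ran}C$; no closure is taken. The next proof uses uniform boundedness in the manner familiar from the local boundedness of monotone operators and from qualification conditions in convex duality [2, 13].

**Lemma 4.5.** *Assume* (A1), (A2) *and $\mathcal K=H$. There are $r,L>0$ such that*

$$Ch+e\in(M+\lambda A)u,\quad\|e\|\leqslant r\quad\Longrightarrow\quad\|u\|\leqslant L(1+\|h\|^2).$$

*Proof.* Fix $p\in\Omega$ and put $h_0:=Cp-\lambda\hat Bp$, so that $Ch_0\in(M+\lambda A)p$. Consider all triples $(u,h,e)$ with $Ch+e\in(M+\lambda A)u$ and $\|e\|\leqslant1$. For such a triple, put

$$\rho:=1+\|h\|^2+\|e\|\,\|u-p\|.$$

Below, $c$ denotes constants independent of the triple.

The monotonicity of $A$ gives $\|u-p\|_M^2\leqslant\langle C(h-h_0)+e,u-p\rangle$. Hence

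$$\|u-p\|_M^2\leqslant\|h-h_0\|^2+2\|e\|\,\|u-p\|\leqslant c\rho. \tag{4.3}$$

The vector $u^*:=C(h-Cu)+e$ lies in $\lambda Au$. By (4.3) and $\rho\geqslant1$, it satisfies $\|u^*\|\leqslant c\rho$ and $\langle u-p,u^*\rangle\leqslant c\rho$. For any fixed $y^*\in\lambda Ay$, monotonicity now yields

$$\langle u-p,y^*\rangle\leqslant\langle u-p,u^*\rangle+\langle p-y,u^*\rangle+\langle y-p,y^*\rangle\leqslant c_{y,y^*}\,\rho.$$

For any fixed $k\in H$, (4.3) also gives $\langle u-p,Ck\rangle\leqslant c\|k\|\rho$.

Thus, for each $w\in\mathcal K=H$, the numbers $\langle u-p,w\rangle/\rho$ are bounded above over all triples. By the Banach-Steinhaus theorem, $\|u-p\|\leqslant L_0\rho$ for some $L_0>0$. If $\|e\|\leqslant r:=\min\{1,1/(2L_0)\}$, this gives $\|u-p\|\leqslant2L_0(1+\|h\|^2)$. □

**Theorem 4.6.** *Assume* (A1)-(A4). *The following are equivalent:*

(a) $0\in\operatorname{int}\operatorname{ran}(M+\lambda A)$;

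(b) $\mathcal K=H$;

(c) *every run with summable errors converges weakly to a point of $\Omega$;*

(d) *every run with summable errors is bounded.*

*Proof.* Let $R:=M+\lambda A$. This operator is maximal monotone and $\operatorname{ran}R\subset\mathcal K$. The implications (a)⇒(b) and (c)⇒(d) are immediate.

(b)⇒(c). Let $p\in\Omega$. For large $n$, Lemma 4.5 applies to (4.2) with $h=Cz_n-\lambda\hat Bz_n$ and gives

$$\|u_n-p\|\leqslant c\big(1+\|z_n-p\|_M^2\big). \tag{4.4}$$

After enlarging $c$, this holds for all $n$. By Lemma 4.2 with $z'=u'=p$, Lemma 2.4 applies to $\{Cx_n\}$ and $Cp$ with $\varepsilon_n=2c\|e_n\|$. Hence $\|z_n-u_n\|_M\to0$, and both $\|z_n-p\|_M$ and $\|u_n-p\|_M$ converge. Now (4.4) shows that $\{u_n\}$ is bounded. Lemmas 4.3 and 2.3 give (c).

For the remaining implications, fix $p\in\Omega$ and put $v:=Mp-\lambda Bp$. Then $v\in\operatorname{ran}C$, and $R^{-1}v=\{p\}$ by (A3). The monotonicity of $A$ gives

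$$v+d\in Ru\quad\Longrightarrow\quad\|u-p\|_M^2\leqslant\langle d,u-p\rangle. \tag{4.5}$$

(b)⇒(a). For $t>0$, let $u_t:=(R+tI)^{-1}0$, so that $-tu_t\in Ru_t$. Since $v\in\operatorname{ran}C$, (4.5) gives

$$t\langle u_t,u_t-p\rangle\leqslant c\|u_t-p\|_M-\|u_t-p\|_M^2\leqslant c^2/4.$$

Thus $t\|u_t\|^2\leqslant c^2/2+t\|p\|^2$, and $tu_t\to0$ as $t\to0$. Hence $0\in\overline{\operatorname{ran}R}$. Lemma 4.5 with $h=0$ shows that $R^{-1}$ is bounded near $0$, so Lemma 2.1(iv) gives (a).

(d)⇒(b). Suppose that $\mathcal K\neq H$. Since $-v\in\mathcal K$, the point $v$ is not interior to $\operatorname{ran}R$. By Lemma 2.1(iv), for each $n$ there are $u,d$ with

$$v+d\in Ru,\qquad\|u-p\|>n,\qquad\|d\|\leqslant\frac{4^{-n}}{2n}.$$

Here $d\neq0$ because $R^{-1}v=\{p\}$. We shorten $u-p$ while keeping $d$ small. Put $t:=\|d\|/\|u-p\|$ and $s:=d+t(u-p)$. For $0\leqslant\sigma\leqslant1$, define

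$$u(\sigma):=(R+tI)^{-1}(v+tp+\sigma s),\qquad d(\sigma):=\sigma s-t(u(\sigma)-p).$$

Then $v+d(\sigma)\in Ru(\sigma)$. By (4.5), $\langle d(\sigma),u(\sigma)-p\rangle\geqslant0$, so $\|d(\sigma)\|\leqslant\|s\|\leqslant2\|d\|$. The path $u(\sigma)$ is continuous and joins $p$ to $u$. Stopping it at distance $n$ from $p$ and using (4.5), we obtain $u_n,d_n$ with

$$v+d_n\in Ru_n,\qquad\|u_n-p\|=n,\qquad\|d_n\|\leqslant4^{-n}/n,\qquad\|u_n-p\|_M\leqslant2^{-n}.$$

Define $\{x_n\}$ by (1.2) with these $u_n$ and $x_0=x_1=p$. Then (4.2) holds with $e_n:=d_n+v-Mz_n+\lambda Bz_n$, and

$$\|e_n\|\leqslant\|d_n\|+2\|C\|\,\|z_n-p\|_M.$$

Lemma 2.3 for $\{Cx_n\}$ gives $\sum\|x_n-p\|_M<\infty$, so the errors are summable. Since $\{u_n\}$ is unbounded, so is $\{x_n\}$. Thus (d) fails. □

*Remark* 4.7. For exact runs of a single problem, (a) is sufficient but not necessary. For example, take $A=B=0$ and $M$ positive definite but not invertible. Then (a) fails, while $T=I$ and every exact run converges. The counterexamples in the next two theorems use exact runs only.

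We now answer the question of the introduction.

**Theorem 4.8.** *Assume* (A1) *and* (A4).

(i) *If $M$ is Fredholm, then every admissible problem satisfies the conditions of Theorem* 4.6.

(ii) *Suppose that $M$ is not Fredholm. Let $w\in H\setminus\operatorname{ran}C$, and let $\{\gamma_n\}_{n\geqslant2}$ be any real sequence. Then there is a strictly convex function $f:H\to\mathbb R$, with Lipschitz gradient and minimizer $0$, such that the problem $A=\nabla f$, $B=0$ is admissible and has an exact run with $x_0=x_1$ and*
$$\langle x_n,w\rangle=\gamma_n\quad\text{for all }n\geqslant2.$$

*Consequently, all exact runs of all admissible problems converge weakly if and only if $M$ is Fredholm. Otherwise, $\langle x_n,w\rangle$ converges along all these runs if and only if $w\in\operatorname{ran}M^{1/2}$.*

*Proof.* (i) The cone $\mathcal K$ contains the subspace $\operatorname{ran}C=(\ker M)^\perp$. So $\mathcal K=(\ker M)^\perp\oplus\mathcal K_0$ for a convex cone $\mathcal K_0$ in the finite-dimensional space $\ker M$.

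Suppose that $\mathcal K\neq H$. Finite-dimensional separation gives a nonzero $d\in\ker M$ with $\langle d,y^*\rangle\leqslant0$ for all $y^*\in\mathcal K$. Let $p\in\Omega$. Since $\langle d,Bp\rangle=0$, every $y^*\in Ay$ satisfies

$$\langle p+d-y,-Bp-y^*\rangle=\langle p-y,-Bp-y^*\rangle-\langle d,y^*\rangle\geqslant0.$$

By maximality, $-Bp\in A(p+d)$. Then both $u=p$ and $u=p+d$ solve $Mp-\lambda Bp\in(M+\lambda A)u$, contrary to (A3).

(ii) We first construct the run and then a function that produces it.

*Step 1: an auxiliary norm.* We may assume that there is a bounded self-adjoint $M_0\geqslant0$, zero on $(\ker M)^\perp$ and injective on $\ker M$, such that

$$w\notin\operatorname{ran}C\oplus\operatorname{ran}M_0^{1/2}. \tag{4.6}$$

Indeed, if $Pw\notin\operatorname{ran}C$, take $M_0=I-P$. Otherwise $w_0:=w-Pw\neq0$, and there are two cases.

If $\dim\ker M=\infty$, take a positive definite noninvertible operator on $\ker M$. Its square root is not onto. After conjugation by an orthogonal operator, the range of the square root misses $w_0$, and (4.6) holds.

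If $\dim\ker M<\infty$, then $\operatorname{ran}C$ is not closed. Choose $w'\in(\ker M)^\perp\setminus\operatorname{ran}C$ and put $Ux:=x+\langle x,w'\rangle w_0$. The operator $U$ is invertible and preserves $\|\cdot\|_M$. The vector $U^*w=w+\|w_0\|^2w'$ satisfies $PU^*w\notin\operatorname{ran}C$, so it falls under the first case. Since $Tx$ is the minimizer of $\lambda f+\frac12\|\cdot-x\|_M^2$, replacing $f$ by $f\circ U^{-1}$ replaces $T$ by $UTU^{-1}$. Hence, if $f$ and $\{x_n\}$ prove (ii) for $U^*w$, then $f\circ U^{-1}$ and $\{Ux_n\}$ prove it for $w$.

*Step 2: a scalar sequence.* For $q\in(0,\frac12)$, run (1.2) on $\mathbb R$ with $x_0=x_1=1$ and $u_n=qz_n$. Denote the resulting $z_n$ by $s_n(q)$. By induction, $s_n$ is a polynomial in $q$ of degree exactly $n-1$. So we can fix $q$, outside a countable set, for which the numbers $s_n=s_n(q)$ are nonzero and pairwise distinct.

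By Lemma 2.2, $s_n\to0$. We can therefore choose smooth functions $\chi_n:\mathbb R\to[0,1]$ with $\chi_n(qs_n)=1$ whose supports are compact, pairwise disjoint and do not contain $0$. Choose $\varepsilon_n>0$ with

$$\varepsilon_n\big(1+2\|\chi_n'\|_\infty+\|\chi_n''\|_\infty\big)\leqslant2^{-n-1}. \tag{4.7}$$

*Step 3: the run.* Let $G:=q^{-1}M+M_0$. Then $G$ is positive definite, $M=qGP$ and $M\leqslant qG$. Choose $\bar x\in(\ker M)^\perp$ with $\|\bar x\|_G=1$, and put $\ell(x):=\langle x,\bar x\rangle_G$. Note that $\ell(Px)=\ell(x)$.

By (4.6), the functional $\langle\cdot,w\rangle$ is unbounded for $\|\cdot\|_G$. It remains unbounded on $\ker\ell$, because $x\mapsto x-\ell(x)\bar x$ is a $G$-orthogonal projection. So it takes every real value on each ball $\{h\in\ker\ell:\|h\|_G\leqslant\varepsilon\}$ with $\varepsilon>0$.

Set $x_0=x_1=\bar x$ and define $\{x_n\}$ by (1.2) with

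$$u_n:=qPz_n+h_n,\qquad\ell(h_n)=0,\qquad\|h_n\|_G\leqslant\varepsilon_n.$$

At each step, choose $h_n$ so that $\langle x_{n+1},w\rangle=\gamma_{n+1}$. This is possible since $\alpha_n>0$. Applying $\ell$ to the recursion gives $\ell(z_n)=s_n$ and $\ell(u_n)=qs_n$.

*Step 4: the function.* On the completion $H_G$ of $(H,\|\cdot\|_G)$, define

$$\psi(x):=\sum_{n=1}^\infty\varepsilon_n\,\chi_n(\ell(x))\,\sin\frac{\langle x-u_n,h_n\rangle_G}{\varepsilon_n}.$$

By (4.7), the $n$-th term and its first two derivatives are bounded in norm by $2^{-n-1}$. Hence $\psi$ is differentiable and its gradient $g$ in $H_G$ is $\frac12$-Lipschitz.

At any point, at most one term has a nonzero gradient, and that gradient lies in the span of $\bar x$ and one $h_n$. It follows that

$$g(H_G)\subset H,\qquad g(0)=0,\qquad g(u_n)=h_n.$$

Define $f$ on $H$ by $\lambda f(x):=\frac12\langle(G-M)x,x\rangle-\psi(x)$. Its gradient in $H$ is given by

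$$\lambda\nabla f(x)=(G-M)x-Gg(x).$$

This vanishes at $0$. It is Lipschitz, because $\|Gg(x)-Gg(y)\|\leqslant\frac12\|G\|\,\|x-y\|$. Moreover,

$$\lambda\langle\nabla f(x)-\nabla f(y),x-y\rangle\geqslant(\tfrac12-q)\|x-y\|_G^2,$$

so $f$ is strictly convex.

Finally, the equation $Mu+\lambda\nabla f(u)=Mx$ is equivalent to

$$u=qPx+g(u).$$

By the contraction principle, this has a unique solution in $H_G$. The solution lies in $H$ because $g(H_G)\subset H$. Thus (A3) holds. For $x=z_n$ the solution is $u_n$, so $\{x_n\}$ is an exact run. This proves (ii).

If $M$ is not Fredholm, then $\operatorname{ran}C\neq H$. The last assertions therefore follow from (i), (ii) and Proposition 4.4(i). □

We call a problem *linear* if $B$ is linear and the graph of $A$ is a linear subspace. The next theorem shows that the obstruction of Section 3 occurs for every preconditioner whose range is not closed.

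**Theorem 4.9.** *Assume* (A1) *and* (A4). *The following are equivalent:*

(a) *$\operatorname{ran}M$ is closed;*

(b) *every exact run of every admissible problem converges $M$-weakly to a solution;*

(c) *every exact run of every admissible linear problem converges weakly to a solution.*

*If* (a) *fails, there are a bounded self-adjoint positive definite operator $A$ and a nonzero $w\in\operatorname{ran}C$ such that the problem with $B=0$ is admissible, $\Omega=\{0\}$, and*

$$\langle Tx,w\rangle=\langle x,w\rangle\quad\text{for all }x\in H. \tag{4.8}$$

*Proof.* Assume (a). The proof of (b) is the reduction to the range of the preconditioner used in [4, 6]. By Proposition 4.4(i), $Cx_n\rightharpoonup C\bar x$ for some $\bar x$ with $CT\bar x=C\bar x$. By (4.1), $p:=T\bar x$ is a fixed point of $T$, and $Cp=C\bar x$. This proves (b).

For a linear problem, $T$ is linear and has closed graph, so it is bounded. By (a) and Proposition 4.4(i), $\{Pz_n\}$ is bounded. Hence $u_n=TPz_n$ is bounded. Lemma 2.3 and Proposition 4.4(ii) give (c).

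Now suppose that (a) fails. Then infinitely many of the intervals $(2^{-j-1},2^{-j}]$, $j\geqslant0$, have a nonzero spectral subspace for $M$. List these subspaces in order of increasing $j$ and choose a unit vector $v_k$ in the $k$-th one. Put

$$\mu_k:=\|v_k\|_M^2,\qquad\ell_k(x):=\frac{\langle x,v_k\rangle_M}{\mu_k}.$$

The numbers $\mu_k$ are decreasing and summable. The vectors $v_k$ are orthogonal for both inner products. The vectors $Mv_k/\mu_k$ are orthogonal and have norm at most $2$, so $\sum\ell_k(x)^2\leqslant4\|x\|^2$. We may therefore define bounded operators by

$$Qx:=x-\sum_k\ell_k(x)v_k,\qquad Dx:=Qx+\sum_k\big(\ell_{k+1}(x)-\ell_k(x)\big)\Big(v_{k+1}-\frac{\mu_{k+1}}{\mu_k}v_k\Big).$$

The operator $D$ commutes with $P$. Since $\langle Qx,v_k\rangle_M=0$ for all $k$,

$$\langle MDx,y\rangle=\langle Qx,Qy\rangle_M+\sum_k\mu_{k+1}\big(\ell_{k+1}(x)-\ell_k(x)\big)\big(\ell_{k+1}(y)-\ell_k(y)\big).$$

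Thus $MD$ is self-adjoint and positive semidefinite. If $\langle MDx,x\rangle=0$, then the square-summable sequence $\{\ell_k(x)\}$ is constant, hence zero. In that case $x=Qx\in\ker M$.

Choose $c>0$ with $c\|D\|<1$ and define $\lambda A:=cMD+I-P$. This operator is positive definite, so $\Omega=\{0\}$ and $M+\lambda A$ is injective. Direct substitution shows that (A3) holds with $T=(I+cD)^{-1}P$.

Let

$$w:=\sum_kMv_k=C\Big(\sum_kCv_k\Big).$$

The last series converges because its terms are orthogonal and $\sum\mu_k<\infty$. We have $\langle v_k,w\rangle=\mu_k$ and $\langle Qx,w\rangle=0$. Hence $w\neq0$ and $\langle Dx,w\rangle=0$ for all $x$. Therefore

$$\langle x,w\rangle=\langle Px,w\rangle=\langle(I+cD)Tx,w\rangle=\langle Tx,w\rangle,$$

which is (4.8).

The exact run from $x_0=x_1=w$ satisfies $\langle x_n,w\rangle=\|w\|^2$ for all $n$, so (c) fails. Since $w\in\operatorname{ran}C$ and $\{Cx_n\}$ is bounded, (b) fails as well. □

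*Remark* 4.10. By (4.8), the closed hyperplane $\{x:\langle x,w\rangle=\|w\|^2\}$ is invariant under $T$ and contains no solution. No method that starts in it and uses only $T$ and affine combinations can converge weakly to the solution. This includes every choice of relaxation and multi-step inertia, and Halpern's iteration anchored at the starting point.

## 5. Some applications

### 5.1. Degenerate preconditioned proximal point algorithms

**Theorem 5.1.** *Assume* (A1)-(A3) *with $B=0$ and $\lambda=1$. Suppose that $0\in\operatorname{int}\operatorname{ran}(M+A)$, which is automatic if $M$ is Fredholm. Let*

$$x_{n+1}=x_n+\rho_n(Tx_n-x_n),\qquad\rho_n\in[0,2],\qquad\sum\rho_n(2-\rho_n)=\infty.$$

*Then $\{Tx_n\}$ converges weakly to a zero of $A$. If $0<\inf\rho_n\leqslant\sup\rho_n<2$, then $\{x_n\}$ converges weakly to the same point.*

*Proof.* By Lemma 4.2, $\hat T$ is firmly nonexpansive. The Krasnosel'skii-Mann theorem [3, Chapter 5], applied to $\{Cx_n\}$, shows that $\|x_n-Tx_n\|_M\to0$ and that $\|x_n-p\|_M$ is nonincreasing for each $p\in\Omega$.

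Lemma 4.5 with $h=Cx_n$ and $e=0$ shows that $\{Tx_n\}$ is bounded. Lemma 4.3 then gives $Tx_n\rightharpoonup p$ for some $p\in\Omega$. The last assertion follows from

$$x_{n+1}-p=(1-\rho_n)(x_n-p)+\rho_n(Tx_n-p),\qquad\sup|1-\rho_n|<1.\qquad\square$$

*Remark* 5.2. In [4], these conclusions are obtained for maximal monotone $A$ when $(M+A)^{-1}$ is Lipschitz on $H$. Theorem 5.1 only requires its domain to contain a ball about the origin. In finite dimensions, every $M$ is Fredholm, so no hypothesis beyond admissibility is needed.

### 5.2. Coercive penalties

**Theorem 5.3.** *Assume* (A1), (A2) *and* (A4). *Let $M$ be positive definite and $A=\partial g$, where $g$ is proper, convex and lower semicontinuous, with $g(x)\to\infty$ as $\|x\|\to\infty$. Then* (A3) *holds, and every run with summable errors converges weakly to a solution.*

*Proof.* By coercivity and convexity, $g(x)\geqslant r\|x\|-c$ for some $r>0$ and $c\in\mathbb R$ [3, Chapter 14]. For each $h$, the function $\lambda g(u)+\frac12\|Cu-h\|^2$ is coercive and strictly convex, so it has exactly one minimizer. This gives (A3).

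If $\|e\|<r$, then $g-\langle e,\cdot\rangle$ attains its minimum, so $e\in\operatorname{ran}A$. Hence $\mathcal K=H$, and Theorem 4.6 applies. □

**Example 5.4.** Theorem 5.3 covers the penalty $g=\nu\|\cdot\|_1$, $\nu>0$, of the classification model in [15], with infinitely many weights. Take $H=\ell_2$ and $M=\operatorname{diag}(\mu_k)$ with $0<\mu_k\to0$. The $k$-th coordinate of $(M+\lambda A)^{-1}v$ is

$$\mu_k^{-1}\operatorname{sign}(v_k)\max\{|v_k|-\lambda\nu,0\}.$$

This mapping is not Lipschitz. So the hypothesis of Theorem 5.1 is strictly weaker than that of [4].

### 5.3. A convergent modification for positive definite preconditioners

One additional multiplication by $M$ removes the obstruction of Remark 4.10. Correction steps of this kind are known (see, e.g., [9]).

**Proposition 5.5.** *Assume* (A1)-(A4), *with $M$ positive definite. Let $\tilde T:=I-\|M\|^{-1}M(I-T)$. Then* (1.2) *with $u_n=\tilde Tz_n$ converges weakly to a point of $\Omega$.*

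*Proof.* Since $M$ is injective, the fixed point set of $\tilde T$ is $\Omega$. For $r:=(x-Tx)-(y-Ty)$, Lemma 4.2 gives

$$2\langle x-y,Mr\rangle\geqslant\tfrac32\|r\|_M^2\geqslant\tfrac32\|M\|^{-1}\|Mr\|^2.$$

This is equivalent to (2.1) for $\tilde T$ in the norm of $H$ once the middle term is dropped. Now apply Lemma 2.2. □

## 6. Numerical illustration

Consider the example of Section 3 with (P2) and $\lambda=1$. Then $x_{n+1}(t)=(1-t)^n$, so

$$\|x_{n+1}-Tx_{n+1}\|_M^2=\frac{2}{(2n+1)(2n+2)(2n+3)},\qquad\|x_{n+1}\|^2=\binom{2n}{n}.$$

Table 1 lists some of these exact values. A stopping test based on the residual in the $M$-norm reports progress while the distance to the unique solution grows exponentially.

Table 1: Exact values for the example of Section 3.

| $n$ | Squared residual in the $M$-norm | Squared distance to the solution in $H$ |
|---|---|---|
| 5 | 1/858 | 252 |
| 10 | 1/5313 | 184756 |
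| 20 | 1/37023 | 137846528820 |

## 7. Conclusions

For parameters satisfying (P1) or (P2), nonzero preconditioners fall into three classes. A Fredholm preconditioner gives weak convergence on every admissible problem. If the range is closed and the kernel is infinite-dimensional, exact runs converge $M$-weakly, and they converge weakly for linear problems, but they can diverge for smooth strictly convex problems. If the range is not closed, convergence to a solution can fail in both senses for a quadratic problem. For a single admissible problem, weak convergence under all summable errors is equivalent to $0\in\operatorname{int}\operatorname{ran}(M+\lambda A)$.
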